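# Robust call markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A call market is a double auction in which all trades take place at one price and better offers and bids are served first. We characterize the call markets that are dominant strategy incentive compatible and ex-post individually rational, for any numbers of risk-neutral sellers and buyers with unit supply, unit demand and valuations in $[0,1]$. The price and the volume may be random, and we assume neither non-bossiness, anonymity nor continuity. At almost every valuation profile, such a mechanism is equivalent to a *contingent posted price mechanism*: a price is drawn using only the identities and reports of the players excluded from efficient trade, all efficient trades are executed if this price clears the market, and nobody trades otherwise. The resulting inefficiency does not vanish in large markets. With $n$ sellers and $n$ buyers whose valuations are drawn independently from one continuous positive density, the best robust call market realizes exactly one half of the expected gains from trade in the limit. We also find the limit when the two sides differ in size and distribution.

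Keywords: double auction, call market, price priority, posted price, robust mechanism design

JEL Classification: C72; D44; D47; D82

## 1 Introduction

Many exchanges open and close the trading day with a call market. The exchange collects offers from sellers and bids from buyers, and then follows two rules: (i) all trades are executed at one price, and (ii) better offers and bids are served first. Such a market neither keeps nor spends money. In its usual form, however, a marginal player can move the price and so has a reason to misreport.

This paper asks which call markets make truthful reporting a dominant strategy. Following Yoon (2021), we call a double auction *robust* if it is dominant strategy incentive compatible, ex-post individually rational, budget balanced and non-wasteful. For one seller and one buyer, Hagerty and Rogerson (1987) and Čopič and Ponsatí (2016) show that robust mechanisms are equivalent to randomly posted prices. For many sellers and buyers, Yoon (2021) derives a generalized posted price form as a necessary condition. He assumes a deterministic allocation rule, a common price, zero payoffs for the worst types, and non-bossiness.

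That work leaves two questions open. The first is which *value-respecting* mechanisms, those that select traders in the order of their valuations, are robust once non-bossiness is dropped. Yoon tests one parametric family and finds that it fails. The second is what happens under probabilistic allocation rules. We answer the first question for mechanisms with a common price, and we do so for probabilistic as well as deterministic rules.

Section 2 shows that every robust call market is equivalent, at almost every profile, to a contingent posted price mechanism, and that every contingent posted price mechanism is a robust call market. Hence a robust call market executes either all efficient trades or none. It cannot give up only the least valuable trade, even with a small probability. The conclusion also holds when the $r$-th best seller and the $r$-th best buyer may trade at a price of their own.

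Section 3 computes the cost for independent valuations with continuous positive densities. Suppose there are $\lambda$ sellers per buyer, and let $f$ and $g$ be the sellers' and the buyers' densities at the competitive price. The largest fraction of the gains from trade that a robust call market can realize converges to
$$\frac{\max\{\lambda f,\,g\}}{\lambda f+g}.$$
This equals one half in a symmetric market. A mechanism that uses no knowledge of the distributions attains one half in all of these markets. Section 4 concludes.

The literature has found that the inefficiency identified by Myerson and Satterthwaite (1983) disappears quickly as the market grows. Rustichini *et al.* (1994) and Satterthwaite and Williams (2002) establish this for Bayesian equilibria of the usual call market. McAfee (1992) obtains dominant strategies and respects valuations, but sometimes charges the buyers more than the sellers receive. Segal-Halevi *et al.* (2016) obtain dominant strategies with one price, but sometimes exclude a seller by lottery. Anbarci and Roy (2018) obtain one price by placing a no-loss constraint on the traders. Our results show that, in the standard model, asymptotic efficiency requires giving up dominant strategies, the single price, or price priority.

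Related characterizations are given by Barberà and Jackson (1995) for exchange economies and by Kuzmics and Steg (2017) for a public good. Babaioff *et al.* (2026) show that probabilistic bilateral mechanisms need not be posted prices if money can be burned. The idea of computing a trial price from the excluded players' reports is McAfee's. What is new here is that robust call markets can do nothing else, together with the exact efficiency bounds that follow.

## 2 The main characterization

There are $m$ sellers, each holding one unit of a good, and $n$ buyers, each demanding one unit. Seller $i$ has valuation $s_i\in[0,1]$ and buyer $j$ has valuation $b_j\in[0,1]$. We write $v$ for the profile of all valuations, and $v_{-T}$ for the valuations of the players outside a set $T$.

A mechanism assigns to each reported profile, in a measurable way, a lottery over trades and transfers. Let $p_i(v)$ and $q_j(v)$ be the probabilities of trade. Let $x_i(v)$ be seller $i$'s expected receipt and $y_j(v)$ be buyer $j$'s expected payment. The payoffs are
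$$u_i(v)=x_i(v)-p_i(v)s_i,\qquad u_j(v)=q_j(v)b_j-y_j(v).$$
The mechanism satisfies $(IC)$ if the truth maximizes each player's payoff for all reports of the others. It satisfies $(IR)$ if all payoffs are nonnegative at every profile. Both conditions are required only in expectation over the mechanism's own lottery.

**Assumption 1.** (Price priority) In every realization, equally many sellers and buyers trade. If a seller trades, so does every seller with a lower report. If a buyer trades, so does every buyer with a higher report.

**Assumption 2.** (Common price) In every realization there is one price, which each trading buyer pays and each trading seller receives. The other players neither pay nor receive anything.

A *call market* is a mechanism satisfying both assumptions. It is automatically budget balanced and non-wasteful, so it is *robust* when it satisfies $(IC)$ and $(IR)$.

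Assumption 1 is the value-respecting property, applied to the players who actually trade. (Yoon's linear price mechanism applies it to a tentative set of traders and then rations by a fixed order.) For deterministic robust mechanisms, Assumption 2 follows from Yoon's assumptions of common price and zero payoff for the worst type.

Order the valuations as $s_{(1)}\le\dots\le s_{(m)}$ and $b_{(1)}\ge\dots\ge b_{(n)}$, breaking ties by index. For $r\le\min\{m,n\}$, the $r$-th seller and the $r$-th buyer form the *$r$-th pair*. Let $\kappa$ be the number of pairs with $s_{(r)}<b_{(r)}$. The members of these pairs form the *efficient set*.

We will use only the following consequence of the two assumptions.

> $(P)$ At every profile without ties among the sellers or among the buyers, the two members of the $r$-th pair trade with the same probability $Q_r$, and $Q_1\ge Q_2\ge\cdots$. Within each pair, the buyer's expected payment equals the seller's expected receipt. Unpaired players do not trade and have zero expected transfers.

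Property $(P)$ also holds if different pairs trade at different prices. It implies that the payoffs of the $r$-th pair add up to $(b_{(r)}-s_{(r)})Q_r$.

**Lemma 1.** *Let a mechanism satisfy $(IC)$, $(IR)$ and $(P)$.*

*(i) $q_j$ is weakly increasing in $b_j$, and $u_j(b',v_{-j})-u_j(b,v_{-j})=\int_b^{b'}q_j(t,v_{-j})\,dt$. Likewise, $p_i$ is weakly decreasing in $s_i$, and $u_i(s,v_{-i})-u_i(s',v_{-i})=\int_s^{s'}p_i(t,v_{-i})\,dt$.*

*(ii) At a profile as in $(P)$, a player who is unpaired, or whose pair has $b_{(r)}<s_{(r)}$, does not trade and has zero payoff.*

Proof: Part (i) is the envelope formula of Myerson (1981). For (ii), the claim about unpaired players is part of $(P)$. In a pair with $b_{(r)}<s_{(r)}$, the two payoffs are nonnegative and add up to $(b_{(r)}-s_{(r)})Q_r\le0$. Hence both payoffs and $Q_r$ are zero. *Q.E.D.*

Consider a set $T$ of $k\ge1$ sellers and $k$ buyers. Let $\alpha_T$ be the highest valuation of a buyer outside $T$, or $0$ if there is none. Let $\beta_T$ be the lowest valuation of a seller outside $T$, or $1$ if there is none. We say that $T$ *accepts* a price $\pi$ if $s_i<\pi<b_j$ for all sellers $i$ and buyers $j$ in $T$.

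**Definition.** A *contingent posted price mechanism* specifies, for each such $T$ and measurably in $v_{-T}$, a measure $\mu_T(\cdot\mid v_{-T})$ on $[\alpha_T,\beta_T]$ of total mass at most one. The measure is zero if $\alpha_T>\beta_T$. When the efficient set $T$ is nonempty, a price is drawn according to $\mu_T(\cdot\mid v_{-T})$; with the remaining probability no price is drawn. If a price is drawn and $T$ accepts it, all members of $T$ trade at that price. In every other case there is no trade and no transfer.

**Example 1.** Post the price $(\alpha_T+\beta_T)/2$. This is McAfee's (1992) trial price, except that the market closes when the trial fails. Let the sellers' valuations be $0.1,0.3,0.7$ and the buyers' valuations be $0.9,0.6,0.2$. Then two units are traded at $0.45$. If the second buyer's valuation is $0.4$ instead, two trades are still efficient, but none takes place.

**Proposition 1.** *Every contingent posted price mechanism is a robust call market.*

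Proof: Assumptions 1 and 2 and $(IR)$ are immediate. Suppose some set $T$ of $k$ sellers and $k$ buyers accepts a price $\pi\in[\alpha_T,\beta_T]$. Then $T$ consists exactly of the sellers below $\pi$ and the buyers above $\pi$. Hence $k=\kappa$ and $T$ is the efficient set.

It follows that a buyer $j$ with valuation $b_j$ who reports $b'$ obtains
$$\sum_{T\ni j}\int (b_j-\pi)\,\mathbf 1\{\pi<b'\}\,\mathbf 1\{\text{the other members of $T$ accept }\pi\}\,\mu_T(d\pi\mid v_{-T}).$$
The measures do not depend on $b'$, and $b'=b_j$ maximizes every integrand. The argument for sellers is symmetric. *Q.E.D.*

The converse is harder. Without non-bossiness, the report of a trader with a good rank might change the price or the probability of trade of the pairs behind her. We have to show that it cannot. We first isolate the profiles at which every pair is efficient.

Let $I$ be a bounded open interval. Consider the profiles of $k$ sellers and $k$ buyers with distinct valuations in $I$ such that
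$$\ell:=s_{(k)}<h:=b_{(k)}.$$
A *$k$-market on $I$* assigns probabilities of trade and payoffs to these profiles so that:

(a) both members of the $r$-th pair trade with probability $Q_r$, and $Q_1\ge\dots\ge Q_k$;

(b) $q_j$ is weakly increasing in $b_j$, $p_i$ is weakly decreasing in $s_i$, and
$$u_j(v)=\int_\ell^{b_j}q_j(t,v_{-j})\,dt,\qquad u_i(v)=\int_{s_i}^{h}p_i(t,v_{-i})\,dt;$$

(c) the payoffs of the $r$-th pair add up to $(b_{(r)}-s_{(r)})Q_r$.

The finitely many ties do not affect the integrals in (b). The definition is symmetric between the two sides under reflection of $I$.

The next lemma is the bilateral theorem of Hagerty and Rogerson (1987) and Čopič and Ponsatí (2016). We include a proof of the form we need.

**Lemma 2.** *For every $1$-market on $I$, there is a measure $\mu$ on $I$ of mass at most one such that $\mu((s,b))\le Q_1(s,b)\le\mu([s,b])$ for all $s<b$ in $I$.*

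Proof: Write $Q=Q_1$. By (c), the transfer $M=bQ-u_j$ also equals $sQ+u_i$. Fix $s_0<b_0$. For $s\le s_0$ and $b\ge b_0$, put
$$\Delta(s,b)=Q(s,b)-Q(s_0,b)-Q(s,b_0)+Q(s_0,b_0).$$
By the buyer's formula in (b), the same double difference of $M$ equals $b\Delta(s,b)-\int_{b_0}^b\Delta(s,t)\,dt$. By the seller's formula, it equals $s\Delta(s,b)+\int_s^{s_0}\Delta(t,b)\,dt$. Thus
$$(b-s)\Delta(s,b)=\int_{b_0}^b\Delta(s,t)\,dt+\int_s^{s_0}\Delta(t,b)\,dt.$$
Starting from $|\Delta|\le2$ and substituting repeatedly, we obtain for every $N$
$$|\Delta(s,b)|\le\frac{2}{N!}\left(\frac{2(b-b_0+s_0-s)}{b_0-s_0}\right)^N.$$
Hence $\Delta=0$.

The increments of $Q$ in $b$ therefore do not depend on $s$. So $Q(s,b)=A(b)-B(s)$ for weakly increasing functions $A$ and $B$ on $I$. Substituting into (b) and (c) gives $\int_s^bA=\int_s^bB$ for all $s<b$. Thus $A$ and $B$ have the same one-sided limits everywhere, and the Stieltjes measure $\mu=dA$ satisfies the stated bounds. Its mass is at most one because $Q\le1$. *Q.E.D.*

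**Proposition 2.** *For every $k$-market on $I$, there is a measure $\mu$ on $I$ of mass at most one such that, at every profile and for every $r\le k$,*
$$\mu((\ell,h))\le Q_r\le\mu([\ell,h]).\tag{1}$$

*Remark:* One measure serves all pairs and all profiles. In the proof, incentive compatibility shows that a better report in the first pair can only encourage trade by the later pairs. Price priority shows that the later pairs cannot trade more often than the first. The two restrictions are compatible only if the first pair has no influence at all.

Proof: We use induction on $k$, starting from Lemma 2. Let $k\ge2$.

Fix a seller $i$ with valuation $s$ and a buyer $j$ with valuation $b>s$ as the first pair. The remaining players, with valuations in $(s,b)$, form a $(k-1)$-market on $(s,b)$. Let $\mu_{ij}^{s,b}$ be its measure, which is concentrated on $(s,b)$. We will show that these measures are all restrictions of a single measure.

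*Step 1: A bound on the first pair.* Take a profile with this first pair. Let the second pair be seller $i'$ with valuation $s'$ and buyer $j'$ with valuation $b'$. Then
$$s<s'\le\ell<h\le b'<b,$$
with $\ell=s'$ and $h=b'$ when $k=2$. Define
$$\hat u_j=\int_\ell^{b'}q_j(t,v_{-j})\,dt,\qquad \hat u_i=\int_{s'}^{h}p_i(t,v_{-i})\,dt.$$

When $j$ reports $t\in(\ell,b')$, buyer $j'$ moves into the first pair and the lowest bid is $\min\{t,h\}$. So the induction hypothesis, with the measure $\mu_{ij'}^{s,b'}$, bounds $q_j(t,v_{-j})$ from both sides. Integrating over $t$, and arguing likewise for seller $i$, we get
$$\begin{aligned}
\int_{(\ell,h)}(b'-t)\,d\mu_{ij'}^{s,b'}(t)&\le\hat u_j\le\int_{[\ell,h]}(b'-t)\,d\mu_{ij'}^{s,b'}(t),\\
\int_{(\ell,h)}(t-s')\,d\mu_{i'j}^{s',b}(t)&\le\hat u_i\le\int_{[\ell,h]}(t-s')\,d\mu_{i'j}^{s',b}(t).
\end{aligned}\tag{2}$$

By (b), $u_j\le\hat u_j+(b-b')Q_1$ and $u_i\le\hat u_i+(s'-s)Q_1$. By (c), $u_i+u_j=(b-s)Q_1$. Together with (a), this yields
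$$\mu_{ij}^{s,b}((\ell,h))\le Q_2\le Q_1\le\frac{\hat u_i+\hat u_j}{b'-s'}.\tag{3}$$

*Step 2: Monotonicity.* For $s<z<b$, define
$$W_{ij}(s,b,z)=\int_{(s,z)}(t-s)\,d\mu_{ij}^{s,b}(t),\qquad U_{ij}(s,b,z)=\int_{(z,b)}(b-t)\,d\mu_{ij}^{s,b}(t).$$
We claim that $W_{ij}$ is weakly increasing in $b$ and that $U_{ij}$ is weakly decreasing in $s$.

In the profile of Step 1, raise $b$ to $\tilde b$, and let $\tilde Q_1\ge Q_1$ be the new probability of the first pair. The buyer's payoff rises by at most $(\tilde b-b)\tilde Q_1$. By (c), the seller's payoff therefore rises by at least
$$(\tilde b-s)\tilde Q_1-(b-s)Q_1-(\tilde b-b)\tilde Q_1=(b-s)(\tilde Q_1-Q_1)\ge0.$$
Now $\hat u_i$ does not depend on $s$, and $u_i\to\hat u_i$ as $s\uparrow s'$. Hence $\hat u_i$ is weakly increasing in $b$.

If $k=2$, then (2) gives $\hat u_i=W_{i'j}(s',b,b')$ unless $b'$ is an atom of $\mu_{i'j}^{s',b}$. If $k\ge3$, then (2) gives $\hat u_i\to W_{i'j}(s',b,b')$ as $\ell\downarrow s'$ and $h\uparrow b'$. In both cases,
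$$W_{i'j}(s',b,z)\le W_{i'j}(s',\tilde b,z)$$
for all but countably many $z\in(s',b)$. The inequality extends to all $z$ by left continuity. Since $i'$, $j$ and $s'$ are arbitrary, the claim for $W$ follows. The claim for $U$ is symmetric.

*Step 3: For all but countably many $s$, the measures do not depend on $b$.* Let $\bar\mu^{s,b}$ and $\bar W$ be the averages of $\mu_{ij}^{s,b}$ and $W_{ij}$ over the $k^2$ choices of $(i,j)$.

Hold the ordered valuations fixed, and average (2) and (3) over all assignments of the players to the ranks. If $k\ge3$, also let $\ell\downarrow s'$ and $h\uparrow b'$. For all $s<s'<b'<b$ we obtain
$$(b'-s')\,\bar\mu^{s,b}((s',b'))\le\Phi(s')+\int_{(s,b')}(b'-t)\,d\bar\mu^{s,b'}(t),\tag{4}$$
where, for given $b'$ and $b$,
$$\Phi(s')=\int_{(s',b']}(t-s')\,d\bar\mu^{s',b}(t).$$

We want to let $s'\downarrow s$, although $\Phi$ need not be continuous. Any real function $\Phi$ satisfies
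$$\liminf_{s'\downarrow s}\Phi(s')\le\Phi(s)\tag{5}$$
at all but countably many $s$. Indeed, if (5) fails at $s$, there are rationals $c$ and $d>s$ such that $\Phi(s)<c<\Phi(s')$ for all $s'\in(s,d)$. A given pair $(c,d)$ can serve at most one $s$.

Call $s$ *regular* if (5) holds for all rational $b',b\in I$ with $s<b'<b$. All but countably many $s$ are regular. For regular $s$ and such $b',b$, inequality (4) gives
$$(b'-s)\,\bar\mu^{s,b}((s,b'))\le\int_{(s,b']}(t-s)\,d\bar\mu^{s,b}+\int_{(s,b')}(b'-t)\,d\bar\mu^{s,b'}.$$
This rearranges to
$$\int_{(s,b')}\frac{b'-t}{b'-s}\,d\bigl(\bar\mu^{s,b}-\bar\mu^{s,b'}\bigr)(t)\le\bar\mu^{s,b}(\{b'\}).$$
Since $\frac{b'-t}{b'-s}=\int_t^{b'}\frac{t-s}{(z-s)^2}\,dz$, Fubini's theorem turns it into
$$\int_s^{b'}\frac{\bar W(s,b,z)-\bar W(s,b',z)}{(z-s)^2}\,dz\le\bar\mu^{s,b}(\{b'\}).\tag{6}$$

Now take any $b_1<b_2$ in $I$ above $s$. Fix a rational $b>b_2$ in $I$, and let $b'$ increase strictly to $b_1$ through rationals. The right side of (6) tends to zero because $\bar\mu^{s,b}$ is finite. By Step 2, for $z<b'$,
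$$0\le W_{ij}(s,b_2,z)-W_{ij}(s,b_1,z)\le k^2\bigl[\bar W(s,b,z)-\bar W(s,b',z)\bigr].$$
Hence $W_{ij}(s,b_2,z)=W_{ij}(s,b_1,z)$ for almost all $z\in(s,b_1)$, and for all such $z$ by left continuity. Thus, for regular $s$, the measure $\mu_{ij}^{s,b_1}$ is the restriction of $\mu_{ij}^{s,b_2}$ to $(s,b_1)$.

*Step 4: The measures depend on neither valuation.* By symmetry, all but countably many $b$ have the corresponding property: $\mu_{ij}^{s_2,b}$ is the restriction of $\mu_{ij}^{s_1,b}$ whenever $s_1<s_2<b$. Call these $b$ regular as well.

The measures with both endpoints regular are then consistent under restriction. So they are the restrictions of one measure $\mu_{ij}$ on $I$, of mass at most one. By Step 3, $\mu_{ij}^{s,b}$ is a restriction of $\mu_{ij}$ for regular $s$ and every $b$.

For arbitrary $s<z<b$, choose regular $s_1,s_2$ with $s_1<s<s_2<z$. By Step 2, $U_{ij}(s,b,z)$ lies between $U_{ij}(s_1,b,z)$ and $U_{ij}(s_2,b,z)$. Both of these equal $\int_{(z,b)}(b-t)\,d\mu_{ij}$. As $z$ is arbitrary, $\mu_{ij}^{s,b}$ is the restriction of $\mu_{ij}$ to $(s,b)$ for all $s<b$.

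*Step 5: The measures do not depend on the names.* Consider profiles at which neither $\ell$ nor $h$ is an atom of any $\mu_{ij}$. Then (2) holds with equalities. Average (3) over all assignments of the players to the ranks. Both ends average to $k^{-2}\sum_{i,j}\mu_{ij}((\ell,h))$, so (3) holds with equalities for every assignment. Therefore
$$Q_1=Q_2=\mu_{ij}((\ell,h)),$$
where $(i,j)$ is the first pair.

Now raise the second buyer $j'$ above $j$. Her probability of trade cannot fall. If $k\ge3$, then $\ell$ and $h$ are unchanged, so
$$\mu_{ij}((\ell,h))\le\mu_{ij'}((\ell,h)).$$
If $k=2$, the lowest bid becomes $b$, and we obtain the same inequality by letting $b\downarrow h$ through non-atoms. Exchanging $j$ and $j'$ shows that $\mu_{ij}=\mu_{ij'}$. The same argument applies to sellers. Hence all $\mu_{ij}$ equal one measure $\mu$.

Finally, take any profile. For $r\ge2$, (1) is the induction hypothesis. For $r=1$, (2) and (3) give
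$$\mu((\ell,h))\le Q_1\le\int_{[\ell,h]}\frac{(b'-t)+(t-s')}{b'-s'}\,d\mu(t)=\mu([\ell,h]).$$
*Q.E.D.*

We can now state the main result.

**Theorem 1.** *Let a mechanism be a robust call market or, more generally, satisfy $(IC)$, $(IR)$ and $(P)$. Then there is a contingent posted price mechanism that gives every player the same probability of trade and the same expected transfer at Lebesgue almost every profile. Conversely, every contingent posted price mechanism is a robust call market.*

Proof: The converse is Proposition 1. For the first part, fix a set $T$ of $k\ge1$ sellers and $k$ buyers. Fix distinct valuations $v_{-T}$ in $(0,1)$ with $\alpha_T<\beta_T$.

Consider the profiles of the members of $T$ with distinct valuations in $(0,1)$ whose highest offer $\ell$ is below their lowest bid $h$. Call such a profile *admissible* if $h>\alpha_T$ and $\ell<\beta_T$. At an admissible profile, $T$ is the efficient set. Give the members of $T$ their probabilities and payoffs from the mechanism at admissible profiles, and zero at the other profiles.

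We claim that this is a $k$-market on $(0,1)$. Conditions (a) and (c) follow from $(P)$. For (b), vary the valuation of a buyer $j\in T$. If no valuation of $j$ makes the profile admissible, everything is zero. Otherwise, apart from ties, the profile is admissible exactly when her valuation exceeds $\max\{\ell,\alpha_T\}$. Suppose she reports a lower $t$, without ties, in the original mechanism.

- If $t<\ell$, her rank is at least $k$, so her partner, if any, has valuation at least $\ell>t$.
- If $t<\alpha_T$, her rank is at least $k+1$, so her partner, if any, has valuation at least $\beta_T>t$.

By Lemma 1(ii), she does not trade and has zero payoff at these reports. Lemma 1(i) then gives (b). Sellers are treated symmetrically.

Let $\mu$ be the measure of Proposition 2. Since $Q_r=0$ when $h\le\alpha_T$ or $\ell\ge\beta_T$, the lower bound in (1) shows that $\mu$ is concentrated on $[\alpha_T,\beta_T]$. Put $\mu_T(\cdot\mid v_{-T})=\mu$, and use the zero measure for all other $v_{-T}$. This is measurable in $v_{-T}$, because by (1) the number $\mu((s,b))$ is the limit of $Q_1$ along any fixed sequence of profiles with $\ell\downarrow s$ and $h\uparrow b$ strictly.

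Consider an admissible profile at which $\ell$ and $h$ are not atoms of $\mu$. By (1), every member of $T$ trades with probability $\mu((\ell,h))$. By (1) and (b), the payoffs are
$$u_j=\int_{(\ell,h)}(b_j-\pi)\,d\mu(\pi),\qquad u_i=\int_{(\ell,h)}(\pi-s_i)\,d\mu(\pi).$$
By Lemma 1(ii), the players outside $T$ do not trade and have zero payoffs. These are the probabilities and payoffs of the contingent posted price mechanism, so the expected transfers agree too.

At a profile with distinct valuations and $\kappa=0$, both mechanisms give zero probabilities and payoffs. The profiles not covered involve a tie, a valuation equal to $0$ or $1$, or one of the countably many atoms determined by $T$ and $v_{-T}$. They form a null set. *Q.E.D.*

**Corollary.** *Consider a robust call market.*

*(i) At almost every profile, with probability one, it executes either all efficient trades or none.*

*(ii) It is equivalent, in the sense of Theorem 1, to a lottery over deterministic contingent posted price mechanisms that is drawn before the reports are made.*

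*(iii) For every $1\le k\le\min\{m,n\}$ and every $\varepsilon>0$, there is a profile with $k$ efficient trades at which it realizes less than the fraction $\varepsilon$ of the gains from trade in expectation.*

Proof: Part (i) holds because $Q_1=Q_\kappa$ and no later pair trades. For (ii), draw one uniform number $\xi\in(0,1)$. For each $T$ and $v_{-T}$, post the least $\pi$ with $\mu_T([0,\pi]\mid v_{-T})\ge\xi$, and post no price if there is no such $\pi$. For (iii), fix $T$ and $v_{-T}$ as in the proof of Theorem 1. Shrink $[\ell,h]$ to a point of $(\alpha_T,\beta_T)$ that is not an atom, and apply (1). *Q.E.D.*

The following examples show that neither assumption can be dropped.

**Example 2.** Segal-Halevi *et al.* (2016) use the price $\min\{b_{(\kappa)},s_{(\kappa+1)}\}$. When the last efficient buyer sets the price, she is excluded together with one efficient seller chosen at random. This mechanism is robust, satisfies Assumption 2, and realizes at least $1-1/\kappa$ of the gains from trade in expectation. It respects priority among the buyers. Hence priority on one side only is not enough for Theorem 1.

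**Example 3.** Let $m=n=2$, and let there be no trade unless $s_{(2)}<b_{(2)}$. In that case:

- with probability $1/3$, both pairs trade, each buyer pays $s_{(2)}$ and each seller receives $b_{(2)}$;
- with probability $2/3$, only the first pair trades, the buyer pays $b_{(2)}$ and the seller receives $s_{(2)}$.

This is a mixture of Vickrey pricing and trade reduction in the manner of Babaioff and Nisan (2004). In each branch, every trader's price is the critical report at which he or she begins to trade, so $(IC)$ and $(IR)$ hold. Assumption 1 holds, and non-traders pay nothing. At every profile, the expected deficit of the first branch equals the expected surplus of the second. Yet $Q_1=1$ and $Q_2=1/3$. Hence Assumption 2 cannot be weakened to balance of the total expected transfers.

## 3 The gains from trade

How efficient can a robust call market be? Suppose that all valuations are independent. The sellers' distribution is $F$ and the buyers' distribution is $G$, with continuous positive densities $f$ and $g$ on $[0,1]$. The designer may know $F$ and $G$.

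By Theorem 1, we need only consider contingent posted price mechanisms. Put
$$w(\pi)=F(\pi)\bigl(1-G(\pi)\bigr).$$
A set $T$ of $k$ sellers and $k$ buyers accepts $\pi$ with probability $w(\pi)^k$, independently of $v_{-T}$. Only the efficient set can accept a price in its own interval $[\alpha_T,\beta_T]$. Therefore
$$\Pr(\text{trade})=\sum_T E\left[\int w(\pi)^{|T|/2}\,\mu_T(d\pi\mid v_{-T})\right].\tag{7}$$
So the probability of trade is maximized by posting a maximizer of $w$ on $[\alpha_T,\beta_T]$.

Let $H$ and $L$ be the $m$-th and the $(m+1)$-th highest of all $m+n$ valuations. Write $\alpha$ and $\beta$ for the highest bid and the lowest offer outside the efficient set, with the same conventions as before. Setting $s_{(0)}=0$ and $b_{(0)}=1$, we have
$$L=\max\{s_{(\kappa)},\alpha\},\qquad H=\min\{b_{(\kappa)},\beta\}.$$

**Proposition 3.** *Let $m=n$ and $F=G$. The largest probability with which a robust call market reaches the efficient allocation is*
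$$\frac12+\frac{1}{2^{2n+1}}\binom{2n}{n}.$$
*It is attained by posting the point of $[\alpha_T,\beta_T]$ closest to the median of $F$.*

Proof: The allocation is efficient if and only if $\kappa=0$ or trade occurs. The function $w=F(1-F)$ is single-peaked at the median $\pi_0$. So the stated rule is optimal by (7).

If $L<\pi_0<H$, this rule reaches the efficient allocation. This event occurs when exactly $n$ valuations exceed the median, which has probability $a=4^{-n}\binom{2n}{n}$.

If $\pi_0<L$, the price is $\max\{\pi_0,\alpha\}$, and the allocation is efficient exactly when $L$ is a buyer's valuation. If $\pi_0>H$, it is efficient exactly when $H$ is a seller's valuation. The ranking of the players is uniformly distributed and independent of the ordered valuations. So the conditional probability of efficiency is $1/2$ in each of these two cases. The total is $a+(1-a)/2$. *Q.E.D.*

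This probability is $3/4$ in bilateral trade, and it *decreases* to $1/2$ as the market grows.

We turn to general large markets. The *efficiency* of a mechanism is its expected gains from trade divided by the expected first-best gains.

**Theorem 2.** *Let valuations be independent with continuous positive densities $f$ and $g$ on $[0,1]$. Let $n\to\infty$ and $m/n\to\lambda\in(0,\infty)$, and let $\pi^*$ solve $\lambda F(\pi^*)=1-G(\pi^*)$.*

*(i) The supremum of efficiency over robust call markets converges to*
$$\frac{\max\{\lambda f(\pi^*),\,g(\pi^*)\}}{\lambda f(\pi^*)+g(\pi^*)}.$$
*This limit is attained by always posting $\beta_T$ if $\lambda f(\pi^*)\ge g(\pi^*)$, and by always posting $\alpha_T$ otherwise.*

*(ii) The mechanism that posts $\alpha_T$ or $\beta_T$ with equal probabilities has limiting efficiency $1/2$ for all such $F$, $G$ and $\lambda$. When $F=G$ and $\lambda=1$, no sequence of robust call markets has a higher limit.*

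Proof: By the law of large numbers, $L$ and $H$ converge in probability to $\pi^*$, and $\kappa/n$ converges in probability to $1-G(\pi^*)=\lambda F(\pi^*)$. The first-best gains divided by $n$ are bounded and converge in probability to a positive constant. By part (i) of the Corollary, efficiency is therefore $\Pr(\text{trade})+o(1)$, uniformly over robust call markets.

*The two simple rules.* Posting $\beta_T$ produces trade exactly when $\kappa\ge1$ and $H$ is a seller's valuation. For $1\le k<\min\{m,n\}$, let
$$D_k(t)=\binom mk F(t)^k(1-F(t))^{m-k}\binom nk(1-G(t))^kG(t)^{n-k}.$$
On the event that $\kappa=k$ and $H$ belongs to a seller, $H$ has density
$$D_k(t)\,\frac{(m-k)f(t)}{1-F(t)}.$$
On the event that $\kappa=k$ and $H$ belongs to a buyer, $H$ has density
$$D_k(t)\,\frac{k\,g(t)}{1-G(t)}.$$
Divided by $n$ and evaluated at $(k,t)=(\kappa,H)$, the two factors multiplying $D_k(t)$ converge in probability to $\lambda f(\pi^*)$ and $g(\pi^*)$. Hence the probability of trade $P_\beta$ under this rule satisfies
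$$P_\beta\to\frac{\lambda f(\pi^*)}{\lambda f(\pi^*)+g(\pi^*)}.$$
Symmetrically, the probability of trade from posting $\alpha_T$ converges to $g(\pi^*)/(\lambda f(\pi^*)+g(\pi^*))$. The two limits add up to one. This proves the attainment claims in (i) and (ii).

*The upper bound.* We first show that $n(\beta-\alpha)$ is bounded in probability. Condition on $L$ and on the set of players above it. The $m-\kappa$ sellers above $L$ are independent draws from $F$ conditioned to exceed $L$. When $L+A/n\le1$, the conditional probability that $\beta-L>A/n$ is thus at most
$$\bigl(1-(A/n)\min f\bigr)^{m-\kappa}.$$
Since $(m-\kappa)/n$ has a positive limit, $n(\beta-L)$ is bounded in probability. So is $n(H-\alpha)$, by symmetry. As $\beta-\alpha\le(\beta-L)+(H-\alpha)$, the claim follows. In particular, $\alpha$ and $\beta$ converge in probability to $\pi^*$.

Suppose $\lambda f(\pi^*)\ge g(\pi^*)$; the other case is symmetric. Then
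$$(\log w)'(\pi^*)=\frac{\lambda f(\pi^*)-g(\pi^*)}{1-G(\pi^*)}\ge0.$$
Fix $A>0$ and $\varepsilon>0$. Choose an open interval $J$ around $\pi^*$ on which $(\log w)'\ge-\varepsilon$. If $[\alpha_T,\beta_T]\subset J$ and $\beta_T-\alpha_T\le A/n$, then
$$w(\pi)^k\le e^{\varepsilon A}\,w(\beta_T)^k\qquad\text{for all }\pi\in[\alpha_T,\beta_T]\text{ and }k\le n.$$
These pairs $(T,v_{-T})$ contribute at most $e^{\varepsilon A}P_\beta$ to (7). Any other trade requires the interval of the efficient set to violate one of the two conditions. Hence every robust call market satisfies
$$\Pr(\text{trade})\le e^{\varepsilon A}P_\beta+\Pr\bigl([\alpha,\beta]\not\subset J\bigr)+\Pr\bigl(\beta-\alpha>A/n\bigr).$$
Let $n\to\infty$, then $\varepsilon\to0$, and then $A\to\infty$. This proves the upper bound in (i). The last claim in (ii) is the special case $F=G$, $\lambda=1$. *Q.E.D.*

Example 2 shows that a common price alone does not cause this loss. Price priority alone does not cause it either, even when the budget balances in every realization. The next example uses the familiar device of paying a surplus to a player who cannot influence it (Green and Laffont, 1979).

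**Example 4.** Set aside seller 1 and buyer 1, and let $K+1$ be the number of efficient trades among the others. If $K\le0$, nobody trades. Otherwise, let $\pi$ be the $(K+1)$-th highest bid among the others. Now bring the two players back. The $K$ best buyers pay $b_{(K+1)}\ge\pi$, and the $K$ best sellers receive $s_{(K+1)}\le\pi$. In addition, seller 1 receives $K(b_{(K+1)}-\pi)$ and buyer 1 receives $K(\pi-s_{(K+1)})$.

The budget balances, and each additional payment is nonnegative and independent of its recipient's report. A trader who stays among the $K$ best changes neither $K$ nor his or her price. A trader who falls behind cannot increase $K$, and so loses the trade. The mechanism is therefore robust and satisfies Assumption 1. Since $\kappa\le K+2$, it forgoes at most the two least valuable trades.

## 4 Conclusion

With unit supply, unit demand and risk-neutral players, the robust call markets are the contingent posted price mechanisms, up to equivalence at almost every profile. The reports of the excluded players may guide the price, but the efficient traders can only accept it together or lose all trade. Randomization adds nothing beyond lotteries over such mechanisms. In a large symmetric market with independent valuations, half of the gains from trade are lost.

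Our characterization does not cover all robust double auctions. It requires price priority on both sides in every realization, and it uses a continuum of valuations, so it does not apply when valuations lie on a coarse grid. It also leaves open how efficient a deterministic value-respecting mechanism can be when non-traders receive nothing but some trading pairs may subsidize others.
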